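# Solving Euler equations under unrestricted state dynamics: minimax rates and a real-time estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an asset pricing Euler equation can be solved from one sample path when the state need not be Markov, stationary or mixing. We assume that the observed discounting variable and the log price–dividend ratio have known bounds, and we allow time-separable or Epstein–Zin preferences. Suppose that the ratio has Hölder smoothness $s$ in $d$ state variables, the dividend yield is at least $y$, and the Euler error has conditional variance at most $\sigma^2$. If the bound on the discounting variable is not too small, the minimax error along a path of length $T$ is the larger of $T^{-s/(2s+d)}$ and $T^{-\log(1+y)/\log(1+\sigma^2)}$. This is exact up to constants, and up to a logarithm when the exponents coincide. The second rate is the size of a rational bubble that the sample cannot detect. An estimator that clears an artificial market of candidate solutions attains these bounds in polynomial time, without using future observations. It also satisfies an oracle inequality for general, possibly misspecified, function classes.

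*JEL classification:* C14, C22, C63, G12

*Keywords:* Euler equation; Minimax rate; Recursive preferences; Rational bubble; Nonstationarity

## 1. Introduction

In an exchange economy of the kind studied by Lucas (1978) and Mehra and Prescott (1985), the price–dividend (P/D) ratio solves an Euler equation. Economic theory supplies the preferences in this equation but says little about the law of motion of the state. When a model is solved under an assumed law and then rejected, the fault may lie with that law. It is therefore natural to ask whether the equation can be solved from the data alone.

Cui et al. (2020) take up this question. They treat the Euler equation as an integral equation of the second kind, estimate its solution by two-stage penalized splines, and report the rate of ordinary nonparametric regression. Their conditions include a compact pricing operator, a state density bounded away from zero, mixing, and a rank condition on the instruments. They leave recursive preferences open. Christensen (2017) estimates pricing eigenfunctions, and continuation values with unit elasticity of substitution, for stationary Markov states. For the related problem of policy evaluation, Chen and Qi (2022) obtain the regression rates of Stone (1982) under bounds on the state and transition densities. All of these results retain qualitative restrictions on the dynamics. Such restrictions are doubtful for states that accumulate past shocks, such as habits and conditional variances.

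In this paper, we remove these restrictions and find the resulting minimax rate. We keep known bounds on the discounting variable and the log P/D ratio. For a solution of smoothness $s$ in $d$ variables, the rate is

$$T^{-\min\left\{\frac{s}{2s+d},\ \frac{\log(1+y)}{\log(1+\sigma^2)}\right\}},\tag{1}$$

up to a logarithm when the two exponents are equal. Here $y$ bounds the dividend yield from below and $\sigma^2$ bounds the conditional variance of the discounted return. The lower bound requires that the bound on the discounting variable not be too small.

Two features of (1) stand out. First, the noise variance enters the exponent. With $y=0.03$ and $\sigma=0.4$, the exponent is at most about $0.20$, however smooth the solution is. Second, the two difficulties do not compound. When the second exponent is the smaller one, estimating a whole unknown function is no harder, in rate, than choosing between two known functions.

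Our estimator is the clearing price of an artificial market. Each trader holds a candidate solution, bets against the quoted price when it is far from that candidate, and is paid the realized Euler residual. The quote at date $t$ uses only data up to $t$, whereas our lower bounds allow the full sample. The upper bound covers recursive preferences, function classes of polynomial metric entropy, and omitted state variables. We also show that slow rates are not confined to contrived fundamentals. In every regular Markov economy with sufficiently volatile discounting, one additional state variable can produce them, with an exponent given by a spectral equation.

The method draws on several earlier ideas. Choosing a forecast so that a mixture of bettors cannot gain is defensive forecasting (Vovk et al., 2005; Perdomo and Recht, 2025), and Garrabrant et al. (2016) use a market of traders in this way. Xie and Jiang (2021) test Bellman residuals on partitions built from pairs of candidates and obtain a $T^{-1/4}$ rate for finite classes under a strong coverage condition. Van der Laan and Kallus (2025) calibrate value predictions on their own level sets. Schapire and Warmuth (1996) analyze linear temporal-difference learning on arbitrary sequences with a constant discount factor. Hu and Wager (2023) find an exponent of the same type as the second one in (1) for a scalar policy value in partially observed decision processes. Our lower bounds adapt rare-path constructions of that kind and the collapsing bubbles of Blanchard and Watson (1982) and Evans (1991). The main new step is an inequality that passes the estimation error from one scale to the next without losing a constant factor at each scale.

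Section 2 presents the model and the estimator. Section 3 states the results, and Section 4 concludes. Appendix A proves the theorems using the lemmas in Appendix B.

## 2. Methodology

### 2.1. Model setup

Let $(\mathcal F_t)_{t\ge0}$ be the investors' information, and write $E_t=E[\,\cdot\mid\mathcal F_t]$. The econometrician observes an adapted state $X_t$ in a measurable space $\mathbf X$ and an adapted scalar $m_t$. For a known function $\Phi$, the Euler equation is

$$e^{h_t}=E_t\big[m_{t+1}e^{\Phi(h_{t+1})}\big].\tag{2}$$

**Assumption 2.1.** (i) $\Phi$ is twice continuously differentiable on a known interval $\mathbb I=[h_-,h_+]$ of length $D>0$, with $\Phi'>0$ and $\rho:=\max_{\mathbb I}\Phi'<1$. (ii) $0\le m_t\le\bar m$ for a known $\bar m$. (iii) Eq. (2) has an adapted solution $h_t$ with values in $\mathbb I$.

This solution is unique because $\rho<1$. Eq. (2) includes the following models, in which $f_t$ is the P/D ratio and $G_t$ is gross consumption growth.

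- *Time-separable preferences.* The equation $f_t=E_t[m_{t+1}(1+f_{t+1})]$ of Cui et al. (2020) has $h=\log f$ and $\Phi(h)=\log(1+e^h)$.
- *Epstein and Zin (1989) preferences.* The consumption claim satisfies $f_t^\theta=E_t[\beta^\theta G_{t+1}^{1-\gamma}(1+f_{t+1})^\theta]$, where $\theta=(1-\gamma)/(1-1/\psi)\ne0$. Take $h=\theta\log f$, $m=\beta^\theta G^{1-\gamma}$ and $\Phi(h)=\theta\log(1+e^{h/\theta})$.
- *Unit elasticity of substitution.* The scaled log continuation value satisfies (2) with $m=G^{1-\gamma}$ and $\Phi(h)=\beta h$.

In the first two cases $\Phi'=f/(1+f)$. Hence $\rho=1/(1+y)$, where $y$ is the smallest dividend yield that $\mathbb I$ permits. Define

$$\ell_{t+1}=m_{t+1}e^{\Phi(h_{t+1})-h_t},\qquad a_{t+1}=\ell_{t+1}\Phi'(h_{t+1}),\qquad M_{t,n}=\prod_{i=1}^n a_{t+i}.\tag{3}$$

In the examples, $\ell_{t+1}$ is the stochastic discount factor times the return, so $\ell_{t+1}-1$ is the Euler error. The variable $M_{t,n}$ is the discounted price at $t+n$ relative to the price at $t$. We have $E_t\ell_{t+1}=1$, $E_tM_{t,n}\le\rho^n$ and

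$$\ell_{t+1}\le B:=\max\{1,\bar m e^{\Phi(h_+)-h_-}\}.$$

The risk of estimates $v_0,\dots,v_{T-1}$ is

$$\mathcal R_T(v)=\Big\{\frac1T\sum_{t<T}E(v_t-h_t)^2\Big\}^{1/2}.$$

### 2.2. Two-stage market-clearing solution

Fix a countable family $\mathcal G$ of measurable candidates $g:\mathbf X\to\mathbb I$, with positive prior weights $\pi(g)$ summing to one. Fix also a horizon $n\ge1$ and a band width $b>0$.

Given quotes $v_t\in\mathbb I$, define $\hat\ell$, $\hat a$ and $\hat M$ by putting $v$ in place of $h$ in (3). The $k$-period Euler residual is

$$U_t=\sum_{i=0}^{k-1}\hat M_{t,i}\,(1-\hat\ell_{t+i+1}),\qquad \hat M_{t,0}=1.\tag{4}$$

It is observed at date $t+k$, and $|U_t|\le\bar B:=nB^n$ for $k\le n$.

A *trader* is a triple $(g,j,i)$ with $g\in\mathcal G$ and integers $j\ge0$, $0\le i<2^j$. Put $w_j=D2^{-j}$. At date $t$, quotes are confined to an interval $\mathbb I_t$, and the trader's valuation $g_t$ is the point of $\mathbb I_t$ nearest to $g(X_t)$. At quote $v$ the trader takes the short position

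$$z_t(v)=\frac{\operatorname{sgn}(v-g_t)}{2\bar BD}\min\big\{(|v-g_t|-iw_j)_+,\,w_j\big\}.\tag{5}$$

The trader's wealth starts at $W_t=\pi(g)4^{-j}/2$ for $0\le t<2n$. These initial values sum to one over traders.

**Algorithm 1.** A market with horizon $k$ and intervals $\mathbb I_t$ repeats two steps.

1. At date $t$, quote the smallest $v_t\in\mathbb I_t$ such that $\sum_{\text{traders}}W_tz_t(v_t)=0$.
2. Once $U_t$ is observed, set $W_{t+2n}=W_t\{1+z_t(v_t)U_t\}$ for every trader.

Run two such markets side by side, each with its own quotes and wealth.

- *Stage 1* uses $k=1$ and $\mathbb I_t=\mathbb I$. Call its quotes $\tilde v_t$.
- *Stage 2* uses $k=n$ and $\mathbb I_t=\mathbb I\cap[\tilde v_t-b,\tilde v_t+b]$. Its quotes $\hat v_t$ are the estimates.

The aggregate position is continuous and nondecreasing in $v$. It is nonpositive at the left end of $\mathbb I_t$ and nonnegative at the right end, so the quote exists. Wealth stays positive because $|z_tU_t|\le1/2$, and market clearing keeps total wealth constant.

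The delay $2n$ makes $W_{t+n}$ known at date $t$. Consequently, in both stages,

$$v_{t+n}\text{ is measurable with respect to }\mathcal F_t\vee\sigma(X_{t+n}).\tag{6}$$

The positions (5) play the role of instruments. Unlike a spline basis, they depend nonlinearly on the distance between the estimate and a candidate. This lets them isolate errors of a given size.

## 3. Large sample properties

### 3.1. An oracle inequality

**Assumption 3.1.** For some $\kappa\in(1,2]$ and all $t$,

$$E_t\big[\bar M_{t,n}^{\,\kappa}\big]\le1,\qquad\text{where }\bar M_{t,n}=E[M_{t,n}\mid\mathcal F_t,X_{t+n}].$$

We write $p=\kappa/(\kappa-1)$, so that $p\ge2$ and $1/p=1-1/\kappa$.

By Jensen's inequality, the assumption holds for every $n$ if $E_ta_{t+1}^\kappa\le1$ for all $t$. In particular,

$$\operatorname{Var}_t(\ell_{t+1})\le\sigma^2\ \text{ implies Assumption 3.1 with }\ p=\max\Big\{2,\frac{\log(1+\sigma^2)}{\log(1/\rho)}\Big\}.\tag{7}$$

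Indeed, $E_t\ell_{t+1}=1$ and Hölder's inequality give $E_t\ell_{t+1}^\kappa\le(1+\sigma^2)^{\kappa-1}$. Hence $E_ta_{t+1}^\kappa\le\{\rho^p(1+\sigma^2)\}^{\kappa-1}\le1$. Since $\ell_{t+1}$ is bounded, every economy satisfying Assumption 2.1 satisfies Assumption 3.1 for some $\kappa$.

**Assumption 3.2.** The measurable function $h^o:\mathbf X\to\mathbb I$ and the constants $K\ge1$, $\alpha>0$ are such that, for every $j\ge0$, some $g\in\mathcal G$ has

$$\|g-h^o\|_\infty\le w_j,\qquad \log\{1/\pi(g)\}\le Kw_j^{-\alpha}.$$

For any class with sup-norm metric entropy $O(w^{-\alpha})$, a prior spread over its nets satisfies this condition at every member. We do not require $h_t=h^o(X_t)$. The misspecification is measured by

$$\Delta_r=\Big\{\frac1T\sum_{t<T}E|h_t-h^o(X_t)|^r\Big\}^{1/r}.$$

**Theorem 3.1** (*Oracle inequality*). *Suppose Assumptions 2.1, 3.1 and 3.2 hold, and let $r>p$. There is $b_0>0$ such that, for $0<b\le b_0$ and $T\ge2$,*

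$$\mathcal R_T(\hat v)\le C\Big\{(K/T)^{\min\{1/(2+\alpha),\,1/p\}}+\Delta_r\Big\}$$

*if $p\ne2+\alpha$. If $p=2+\alpha$, the first term in braces is multiplied by $\log T$. The constant $b_0$ depends only on $(\Phi,\mathbb I,\bar m,n,\kappa,\alpha,r)$, and $C$ depends only on these and $b$. If $n=1$, the same bounds hold for the first-stage quotes $\tilde v$.*

Under the variance bound in (7) we may take $n=1$ and use Stage 1 alone. That estimator needs no knowledge of $\sigma$. Mixing the priors of countably many classes changes only $K$, so it also adapts across those classes.

### 3.2. The minimax rate

Let $\mathbf X=[0,1]^d$, $s>0$, $l=\lceil s\rceil-1$ and $R>\max\{|h_-|,|h_+|\}$. Let $\mathcal H(s,R)$ consist of the $\mathbb I$-valued functions whose partial derivatives of orders $0,\dots,l$ are bounded by $R$, and whose derivatives of order $l$ are $(s-l)$-Hölder with constant $R$.

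Let $\mathcal P(\kappa,n)$ be the set of economies satisfying Assumptions 2.1 and 3.1 in which $h_t=h(X_t)$ for some $h\in\mathcal H(s,R)$. The infimum below is over all estimators based on the full sample $(X_0,\dots,X_T,m_1,\dots,m_T)$.

**Theorem 3.2** (*Minimax rate*). *Suppose $\bar m\ge\rho^{-p}e^{h_+-\Phi(h_-)}$.*

*(i) If $1-1/\kappa\ne s/(2s+d)$, then*

$$\inf_v\sup_{\mathcal P(\kappa,n)}\mathcal R_T(v)\asymp T^{-\min\{s/(2s+d),\ 1-1/\kappa\}},$$

*and Algorithm 1, with a suitable prior and band width, attains this rate. If the two exponents are equal, the lower bound still holds and the upper bound has an extra factor $\log T$.*

*(ii) The same holds when Assumption 3.1 is replaced, in the definition of the class, by $\operatorname{Var}_t(\ell_{t+1})\le\sigma^2$, with $\sigma>0$ and $p$ given by (7). With $\rho=1/(1+y)$, the rate is (1).*

The second exponent has a simple source. Suppose a pricing error survives each period with probability $1/(1+\sigma^2)$, and that all state-price weight falls on its survival. It then satisfies the Euler equation by growing at the gross rate $1+y$. The longest run in the sample has length about $\log T/\log(1+\sigma^2)$. An error starting at a small multiple of $T^{-\log(1+y)/\log(1+\sigma^2)}$ therefore typically never reaches the known bounds on prices. The data cannot tell whether it is a bubble or the value of cash flows in a state that has not yet occurred.

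### 3.3. Discussion on Markov and time-varying dynamics

Theorem 3.1 allows the law of the state to change at every date. Smooth change in the pricing function itself is covered by making $t/T$ a coordinate of $X_t$. Other departures from a fixed pricing function enter through $\Delta_r$.

The regression rate returns when the state forgets its past. Suppose the law of $X_{t+k}$ given $\mathcal F_t$ always lies between $c\nu$ and $C\nu$, for a fixed $k$, a probability measure $\nu$ and $c>0$. For $n\ge k$ and any measurable set $A$,

$$E_t[M_{t,n}1_A(X_{t+n})]\le CB^k\rho^{n-k}\nu(A)\le(C/c)B^k\rho^{n-k}E_t1_A(X_{t+n}).$$

Thus $\bar M_{t,n}\le1$ for large $n$, and Theorem 3.1 applies with $p=2$. This agrees with the rates in the earlier literature.

The next theorem shows that this protection can be lost by adding a single state variable, even an irrelevant one.

**Assumption 3.3.** (i) $(X_t,m_t)$ is stationary with $X_t\in[0,1]^{d-1}$. The law of $(X_{t+1},m_{t+1})$ given $\mathcal F_t$ is $Q(X_t,\cdot)$, where $c\nu\le Q(x,\cdot)\le C\nu$ for a probability measure $\nu$ and $c>0$. (ii) $m_t$ lies in a compact subset of $(0,\bar m)$. (iii) $h_t=h(X_t)$, where $h$ takes values in the interior of $\mathbb I$ and satisfies the bounds defining $\mathcal H(s,R)$ with a constant smaller than $R$.

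Let $\varrho(k)$ be the spectral radius, on bounded functions, of

$$\phi\mapsto E[a_{t+1}^k\phi(X_{t+1})\mid X_t=\cdot\,].$$

Call $Z_t\in[0,1]$ *irrelevant* if including it in $\mathcal F_t$ leaves the conditional law $Q$ unchanged. Prices then do not depend on it.

**Theorem 3.3** (*The exponent of a given economy*). *Suppose Assumptions 2.1 and 3.3 hold and $\varrho(\kappa_*)=1$ for some $\kappa_*\in(1,2]$. Let $1<\kappa<\kappa_*<\kappa'$. There exist $n$ and $c>0$ with the following properties.*

*(i) For every irrelevant $Z$, the economy with state $(X_t,Z_t)$ belongs to $\mathcal P(\kappa,n)$.*

*(ii) For every $T$, there are an irrelevant $Z$ and a second economy in $\mathcal P(\kappa,n)$ such that every estimator has $\mathcal R_T\ge cT^{-(1-1/\kappa')}$ in one of the two economies. Both are stationary and Markov.*

Together with Theorem 3.2, this identifies $1-1/\kappa_*$ as the limit that the given fundamentals place on the exponent when the extra variable is arbitrary. With time-separable preferences, $a_{t+1}=m_{t+1}f_{t+1}/f_t$, so $m^k$ can replace $a^k$ in the definition of $\varrho$. A finite price requires $\varrho(1)<1$ (Borovička and Stachurski, 2021). The speed at which that price can be learned depends on how far beyond $k=1$ the inequality persists. For i.i.d. growth, $\kappa_*$ solves $Em^{\kappa_*}=1$, the tail-index equation of Kesten (1973).

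### 3.4. Implementation

A net of a Hölder ball has exponentially many elements, but the market can be cleared without listing them.

**Theorem 3.4** (*Computation*). *Take the candidates $\mathcal G=\bigcup_j\mathcal G_j$ of Lemma B.4, and keep only the traders $(g,j,i)$ with $g\in\mathcal G_j$ and $2^j\le T^3$. Theorem 3.1 remains valid for $h^o\in\mathcal H(s,R)$ with $\alpha=d/s$. For fixed model constants, the first $T$ quotes can be computed with a number of arithmetic operations and evaluations of $\exp$, $\Phi$ and $\Phi'$ that is polynomial in $T$.*

The degree of the polynomial depends on $s$ and $d$, and we have not tried to make it small.

## 4. Conclusion

Euler equations with bounded discounting and bounded log P/D ratios can be solved from one path without Markov, stationarity, mixing or rank conditions, including under recursive preferences. Over Hölder classes, the cost of dropping these conditions is one additional error term, the size of an undetectable bubble. A real-time market-clearing estimator attains the resulting minimax rate, up to a logarithm at the transition between the two regimes.

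Three questions remain open: the exact logarithmic factor at that transition, unbounded discounting variables, and estimated preference parameters. The finite-sample performance of the estimator also remains to be studied.

## Appendix A. Proofs of theorems

### A.1. Proof of Theorem 3.1

Write $\langle Y\rangle=T^{-1}\sum_{t<T}EY_t$, $\tau=K/T$ and $\Delta=\Delta_r$. Since $\mathcal R_T\le D$, we may assume $\tau\le1$. For the quotes $v_t$ of the market under discussion, put

$$e_t=v_t-h^o(X_t),\qquad x_t=|e_t|,\qquad \mu_t=|h_t-h^o(X_t)|,\qquad \Psi_t=\operatorname{sgn}(e_t)E_tU_t,$$

$$N(u)=\langle1\{x>u\}\rangle,\qquad S_q=\langle x^q\rangle,\qquad N_{\rm out}=\langle1\{h^o(X_t)\notin\mathbb I_t\}\rangle.$$

Shifting a bounded sequence by at most $n$ dates changes $\langle\cdot\rangle$ by at most $C\tau$. Constants $C$ do not depend on $b$, or on $\varepsilon$ and $\delta$ below, unless a subscript says so.

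*Step 1: large errors are rare.* In Stage 2, each of the events $h^o(X_t)\notin\mathbb I_t$ and $x_t>2b$ implies $|\tilde v_t-h^o(X_t)|>b$. Lemma B.3 gives

$$N_{\rm out}+N(2b)\le C_b(\tau+\Delta^r).\tag{A.1}$$

By the same lemma, (A.1) holds in Stage 1 for every $b$. The remaining steps therefore apply to Stage 2, and also to Stage 1 when $n=1$.

*Step 2: integration over error levels.* Take $q\in[p,r]$, $\eta\in[0,1]$, $\varepsilon\in(0,1]$ and $\delta\in[D/T,D]$. Set $\xi_t=(x_t-\delta)_+$ and $\omega(u)=\varepsilon u(u/D)^\eta$. By Lemma B.1(a),

$$\underline\Psi_t:=x_t-E_t[M_{t,n}x_{t+n}]-C\sum_{i=0}^nE_t(x_{t+i}^2+\mu_{t+i})\le\min\{\Psi_t,x_t\}.$$

For $u\in(\delta,D)$, take $\chi_t$ from Lemma B.2 with $\omega=\omega(u)$. Then

$$1\{x_t>u\}\underline\Psi_t\le\chi_t\Psi_t+x_t1\{u<x_t\le u+\omega(u)\}.$$

Hence

$$\langle1\{x>u\}\underline\Psi\rangle\le C\big\{\omega(u)N(u)+\tau\omega(u)^{-1-\alpha}+N_{\rm out}\big\}+\langle x1\{u<x\le u+\omega(u)\}\rangle.$$

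Multiply by $(q-1)(u-\delta)^{q-2}$ and integrate over $(\delta,D)$. The left side becomes $\langle\xi^{q-1}\underline\Psi\rangle$.

On the right, $u<x_t$ implies $\omega(u)\le\omega(x_t)$ and $(u-\delta)^{q-2}\le x_t^{q-2}$. The last indicator confines $u$ to an interval of length $\omega(x_t)$. So the first and last terms contribute at most $C\langle x^{q-1}\omega(x)\rangle$. We obtain

$$\langle\xi^{q-1}\underline\Psi\rangle\le C\big\{\varepsilon S_{q+\eta}+\tau\varepsilon^{-1-\alpha}J+N_{\rm out}\big\},\qquad J=\int_\delta^Du^{q-2-(1+\alpha)(1+\eta)}du.\tag{A.2}$$

*Step 3: a lower bound for the left side of (A.2).* Let $q'=q/(q-1)$. Since $1/q'=(1-p/q)+(p/q)/\kappa$, interpolation between the moments of orders $1$ and $\kappa$ gives

$$(E_t\bar M_{t,n}^{q'})^{1/q'}\le\rho^{1-p/q}.$$

By (6) and Hölder's inequality,

$$E_t[M_{t,n}\xi_{t+n}]=E_t[\bar M_{t,n}\xi_{t+n}]\le\rho^{1-p/q}(E_t\xi_{t+n}^q)^{1/q}.$$

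We have $x_t=\xi_t+\delta$ when $\xi_t>0$, and always $x_{t+n}\le\xi_{t+n}+\delta$ and $E_tM_{t,n}\le\rho$. Young's inequality now yields

$$\xi_t^{q-1}\big(x_t-E_t[M_{t,n}x_{t+n}]\big)\ge\xi_t^q-\rho^{1-p/q}\Big(\frac{\xi_t^q}{q'}+\frac{E_t\xi_{t+n}^q}{q}\Big)+(1-\rho)\delta\xi_t^{q-1}.$$

For the other terms of $\underline\Psi_t$, put $r'=r/(r-1)$. The inequalities of Young and Hölder give

$$\langle x_t^{q-1}x_{t+i}^2\rangle\le S_{q+1}+C\tau,\qquad\langle x_t^{q-1}\mu_{t+i}\rangle\le\Delta S_{(q-1)r'}^{1/r'}+C\tau.$$

Averaging over dates and using (A.1) and (A.2), we reach the main inequality:

$$\begin{aligned}&(1-\rho^{1-p/q})\langle\xi^q\rangle+(1-\rho)\delta\langle\xi^{q-1}\rangle\\&\qquad\le C\Big\{\varepsilon S_{q+\eta}+S_{q+1}+\Delta S_{(q-1)r'}^{1/r'}+\tau\varepsilon^{-1-\alpha}J\Big\}+C_b(\tau+\Delta^r).\end{aligned}\tag{A.3}$$

*Step 4: moments above $p$.* Fix $q\in(p,r]$ and take $\eta=0$. We use three bounds:

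$$S_q\le2^q(\langle\xi^q\rangle+\delta^q),\qquad S_{q+1}\le2bS_q+D^{q+1}N(2b),$$

$$\Delta S_{(q-1)r'}^{1/r'}\le\Delta S_q^{1-1/q}\le\varepsilon S_q+C_\varepsilon\Delta^q.$$

The last one holds because $(q-1)r'\le q$. Choose $\varepsilon$ and $b_0$ small enough to absorb the multiples of $S_q$ on the right of (A.3). Since $\Delta\le D$, this gives

$$S_q\le C_b\Big\{\delta^q+\tau+\Delta^q+\tau\int_\delta^Du^{q-3-\alpha}du\Big\}.\tag{A.4}$$

Each case below uses (A.4) for one value of $q$, which fixes $b_0$.

If $p<2+\alpha$, take $p<q<\min\{r,2+\alpha\}$ and $\delta=D\tau^{1/(2+\alpha)}$. Then $S_q\le C_b(\delta^q+\Delta^q)$. Since $\mathcal R_T\le S_2^{1/2}+\Delta$ and $q>2$, the theorem follows in this case.

*Step 5: the critical moment.* Now let $p\ge2+\alpha$. Fix $0<\eta_0\le\min\{1,r-p\}$. If $p>2+\alpha$, require also $(1+\alpha)\eta_0<p-2-\alpha$. With $q=p+\eta_0$ and $\delta=D/T$, the integral in (A.4) is bounded, so

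$$S_{p+\eta_0}+S_{p+1}\le C_b(\tau+\Delta^p).\tag{A.5}$$

Let $\Omega=\sup_{u>0}uN(u)^{1/p}$, which is at most $D$. Integrating $N(u)\le\min\{1,(\Omega/u)^p\}$ gives

$$S_k\le C_k\Omega^k\quad(0<k<p),\qquad S_p\le(D/T)^p+p\,\Omega^p\log T.\tag{A.6}$$

Apply (A.3) with $q=p$. Its left side is at least $(1-\rho)\delta^pN(2\delta)$. For $\delta<D/T$, we have $\delta^pN(2\delta)\le C\tau$ directly. Also $(p-1)r'<p$. Taking the supremum over $\delta$ and using (A.5) and (A.6), we get

$$\Omega^p\le C\big\{\varepsilon S_{p+\eta}+\Delta\Omega^{p-1}+\tau\varepsilon^{-1-\alpha}J\big\}+C_b(\tau+\Delta^p),$$

where $J$ is evaluated at $q=p$ and $\delta=D/T$.

If $p>2+\alpha$, take $\eta=\eta_0$ and $\varepsilon=1$. Then $J\le C$, and (A.5) gives $\Omega\le C_b(\tau^{1/p}+\Delta)$.

If $p=2+\alpha$, take $\eta=0$ and $\varepsilon=c/\log T$. Then $J=\log T$. For small $c$, (A.6) gives $C\varepsilon S_p\le\Omega^p/2+C\tau$. Hence $\Omega\le C_b(\tau^{1/p}\log T+\Delta)$.

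In both cases $p>2$, so $\mathcal R_T\le S_2^{1/2}+\Delta\le C\Omega+\Delta$ by (A.6). $\square$

### A.2. Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1, Lemma B.4 and (7), with $\alpha=d/s$ and $\Delta_r=0$. We prove a lower bound for each exponent.

*The exponent $1/p$.* We use the following fact. Suppose two economies can be coupled so that their samples agree with probability at least $1/2$ and their solutions differ by at least $\delta$ at every date. Then the two squared risks of any estimator sum to at least $\delta^2/4$.

Choose $h_*\in\mathbb I$ with $\Phi'(h_*)=\rho$, and put $L=\rho^{-p}$. Let $k$ be the least integer with $L^k\ge2T$. Fix a small $\vartheta\ne0$, independent of $T$, such that $x\mapsto h_*+\vartheta x_1$ belongs to $\mathcal H(s,R)$. Define

$$\vartheta_k=\vartheta,\qquad\vartheta_j=\Phi(h_*+\vartheta_{j+1})-\Phi(h_*)\quad(0\le j<k).$$

These numbers have the same sign, and

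$$\rho|\vartheta_{j+1}|(1-C|\vartheta_{j+1}|)\le|\vartheta_j|\le\rho|\vartheta_{j+1}|.$$

Since $\sum_j|\vartheta_j|\le|\vartheta|/(1-\rho)$, it follows that $|\vartheta_0|\ge c\rho^k\ge c'T^{-1/p}$.

Identify state $j$ with the point $(\vartheta_j/\vartheta,0,\dots,0)$. From $j<k$, the chain moves to $j+1$ with probability $1/L$, and then $m=Le^{h_*-\Phi(h_*)}$. Otherwise it moves to $0$, and then $m=0$. From $k$ it moves to $0$. The two economies differ only on this last move:

- In the first, $m=e^{h_*-\Phi(h_*)}$, and the solution is $h\equiv h_*$.
- In the second, $m=e^{h_*+\vartheta-\Phi(h_*+\vartheta_0)}$, and the solution is $h(x)=h_*+\vartheta x_1$.

To verify these solutions, note that in both economies $\ell=L$ on an upward move, $\ell=1$ on the move from $k$, and $\ell=0$ otherwise. Thus $E_t\ell_{t+1}=1$, which is (2). Moreover $m\le\bar m$, $E_ta_{t+1}^\kappa\le\rho^\kappa L^{\kappa-1}=1$ and $\operatorname{Var}_t(\ell_{t+1})\le L-1$. In part (ii) this construction is needed only when $p>2$, and then $L-1=\sigma^2$.

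Start the chain in its stationary law, which gives state $k$ probability at most $L^{-k}$. With probability at least $1/2$, state $k$ is not visited before date $T$, and the samples agree. The solutions always differ by at least $|\vartheta_0|$. Hence the minimax risk is at least $cT^{-1/p}$.

*The exponent $s/(2s+d)$.* We use Assouad's hypercube argument (see Tsybakov, 2009). Now let $k=\lfloor T^{1/(2s+d)}\rfloor$. Let $X_t$ be i.i.d. uniform on the centers $x^i$ of the $k^d$ cubes of side $1/k$. Take a smooth $\varphi$ supported in $(-1/2,1/2)^d$ with $\varphi(0)=1$. For signs $\iota_i=\pm1$, put

$$h_\iota(x)=\frac{h_-+h_+}2+\delta\sum_i\iota_i\varphi\{k(x-x^i)\},\qquad\delta=c_1k^{-s}.$$

These functions belong to $\mathcal H(s,R)$ for small $c_1$.

Let $\ell_t$ be i.i.d. with mean one and independent of the states. Choose its law so that the density of $\log\ell_t$ is the square of a smooth compactly supported function, $\ell_t\le1/\rho$, and, in part (ii), $\operatorname{Var}(\ell_t)\le\sigma^2$. Set

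$$m_{t+1}=\ell_{t+1}\exp\{h_\iota(X_t)-\Phi(h_\iota(X_{t+1}))\}.$$

Then (2) holds, $m_t\le\bar m$ and $a_t\le1$.

Condition on the states, and let $n_i$ count the visits to $x^i$ before date $T$. Changing $\iota_i$ shifts at most $2(n_i+1)$ of the independent variables $\log m_t$, each by at most $4\delta$. The squared Hellinger distance between the two conditional laws is therefore at most $C(n_i+1)\delta^2$.

Put $\bar n=T/k^d\ge1$. For small $c_1$, the total variation distance is at most $1/2$ whenever $n_i\le4\bar n$. On that event, each visit to $x^i$ has mean squared error at least $\delta^2/2$, averaged over uniform signs. Finally,

$$E[n_i1\{n_i\le4\bar n\}]\ge\bar n-\frac{En_i^2}{4\bar n}\ge\frac{\bar n}2.$$

The average of $\mathcal R_T^2$ over signs is thus at least $\delta^2/4$. $\square$

### A.3. Proof of Theorem 3.3

We use the following consequence of Birkhoff (1957). A kernel lying between two positive multiples of a fixed probability measure has an eigenfunction bounded away from $0$ and $\infty$, whose eigenvalue is the spectral radius.

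Under Assumption 3.3, $a_t$ is bounded away from $0$ and $\infty$. So for each $k\ge0$ there is such a function $\phi_k$ with

$$E_t[a_{t+1}^k\phi_k(X_{t+1})]=\varrho(k)\phi_k(X_t).$$

It follows that $E_tM_{t,n}^k\asymp\varrho(k)^n$, and Hölder's inequality shows that $\log\varrho$ is convex. Since $\varrho(0)=\varrho(\kappa_*)=1$ and $\varrho(1)\le\rho$, we have $\varrho<1$ on $(0,\kappa_*)$. Choose $n$ with $E_tM_{t,n}^\kappa\le1/2$. An irrelevant variable does not affect this bound, which proves (i).

For (ii), let $0<\delta\le\varepsilon$, with $\varepsilon$ small. Take a two-sided stationary version of the economy, and independent Bernoulli variables $I_t$ with mean $1-\varepsilon$. Include their history in $\mathcal F_t$. With $\phi=\phi_{\kappa_*}$, put

$$\zeta_{t+1}=\frac{I_{t+1}}{1-\varepsilon}\,\Phi'(h_{t+1})\,a_{t+1}^{\kappa_*-1}\,\frac{\phi(X_{t+1})}{\phi(X_t)}.$$

Then $0\le\zeta_{t+1}\le C$ and $E_t[\ell_{t+1}\zeta_{t+1}]=1$. Define $\Gamma_t$ recursively by

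$$\Phi(h_{t+1}+\Gamma_{t+1})-\Phi(h_{t+1})=\delta+\log\big[1+(e^{\Gamma_t-\delta}-1)\zeta_{t+1}1\{\Gamma_t\le\varepsilon\}\big].\tag{A.7}$$

If $\Gamma_t\ge\delta$, the right side lies in $[\delta,C\varepsilon]$. For small $\varepsilon$ there is therefore a unique solution $\Gamma_{t+1}\in[\delta,C_0\varepsilon]$, with $C_0$ independent of $\varepsilon$ and $\delta$. When $I_{t+1}=0$, the solution does not depend on $\Gamma_t$. Starting the recursion at the most recent such date defines a stationary process.

The variable $Z_t=\Gamma_t/(C_0\varepsilon)$ is irrelevant, and $(X_t,Z_t,m_t)$ is Markov. The second economy has the same states and

$$\tilde m_{t+1}=m_{t+1}\exp\big[(\Gamma_t-\delta)1\{\Gamma_t>\varepsilon\}\big].$$

By (A.7), whether or not $\Gamma_t\le\varepsilon$,

$$E_t\big[\tilde m_{t+1}e^{\Phi(h_{t+1}+\Gamma_{t+1})}\big]=e^{h_t+\Gamma_t}.$$

So its solution is $\tilde h(x,z)=h(x)+C_0\varepsilon z$, and its version of $a_t$ is at most $(1+C\varepsilon)a_t$. For small $\varepsilon$ we have $\tilde h\in\mathcal H(s,R)$, $\tilde m_t\le\bar m$ and $(1+C\varepsilon)^{n\kappa}\le2$. The second economy then belongs to $\mathcal P(\kappa,n)$.

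It remains to show that $\Gamma_t$ rarely exceeds $\varepsilon$. The left side of (A.7) is at least $(1-C\varepsilon)\Phi'(h_{t+1})\Gamma_{t+1}$, and the right side is at most $\delta+(1+\varepsilon)\Gamma_t\zeta_{t+1}$. Hence $Y_t=\Gamma_t/\phi(X_t)$ satisfies

$$Y_{t+1}\le C\delta+(1+C\varepsilon)a_{t+1}^{\kappa_*-1}Y_t.$$

Let $q=\kappa'/(\kappa'-1)$ and $k=(\kappa_*-1)q$, so that $0<k<\kappa_*$. By stationarity and Minkowski's inequality, the finite number $V=\{E[Y_t^q\phi_k(X_t)]\}^{1/q}$ satisfies

$$V\le C\delta+(1+C\varepsilon)\varrho(k)^{1/q}V.$$

Fix $\varepsilon$ so small that the last coefficient is below one. Then $V\le C\delta$, and $P(\Gamma_t>\varepsilon)\le C_\varepsilon\delta^q$.

Take $\delta=cT^{-1/q}$ with $c$ small. The two samples agree with probability at least $1/2$, and the solutions differ by $\Gamma_t\ge\delta$. The coupling fact in Section A.2 completes the proof. $\square$

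### A.4. Proof of Theorem 3.4

After traders are deleted, total wealth is still constant and at most one. The proofs of Lemma B.3 and Theorem 3.1 use Lemma B.2 only with $\omega\ge cT^{-2}/\log T$. For large $T$, the traders required have $2^j\le T^3$, and their candidates can be taken from $\mathcal G_j$. Bounded $T$ is covered by enlarging the constant.

For the computation, fix a market, a pair $(j,i)$ and a residue class of dates modulo $2n$. There are polynomially many such choices. By Lemma B.4, a candidate in $\mathcal G_j$ is a labeling of a tree, with constraints only between parents and children. The numbers of nodes and of labels per node are polynomial in $T$.

A trader's position at date $t$ depends on the candidate only through the label of the leaf containing $X_t$. Its wealth is therefore a common initial value times a product over leaves, with each factor depending only on that leaf's label. The sum-product recursion on the tree computes, in polynomial time, the total wealth of all candidates having any given label at the current leaf.

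The aggregate position is then an explicit nondecreasing piecewise linear function with polynomially many knots. Its smallest root is found by sorting the knots and solving one linear equation. $\square$

## Appendix B. Lemmas with proofs

Lemmas B.1–B.3 use the assumptions of Theorem 3.1 and the notation of Section A.1. The first relates expected residuals to estimation errors.

**Lemma B.1.** *Let $v_t\in\mathbb I$ be adapted, and let $U_t$ be given by (4) with $k\le n$.*

*(a) We have*

$$\Psi_t\ge x_t-E_t[M_{t,k}x_{t+k}]-C\sum_{i=0}^kE_t(x_{t+i}^2+\mu_{t+i}).$$

*(b) If $k=1$, there are constants $\lambda>1$ and $c_0>0$ such that, for $u>0$, on $\{x_t>u\}$,*

$$\Psi_t\ge c_0u-CE_t\big[1\{x_{t+1}>\lambda^2u\}+1\{\mu_t+\mu_{t+1}>c_0u\}\big].$$

**Proof.** Put $\bar e_t=v_t-h_t$ and $V_{t+1}=\bar e_t-\{\Phi(v_{t+1})-\Phi(h_{t+1})\}$. Then $|V_{t+1}|\le2D$ and $\hat\ell_{t+1}=\ell_{t+1}e^{-V_{t+1}}$. Since $E_t\ell_{t+1}=1$,

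$$E_t(1-\hat\ell_{t+1})=E_t[\ell_{t+1}(1-e^{-V_{t+1}})].\tag{B.1}$$

(a) By Taylor's theorem, (B.1) equals

$$\bar e_t-E_t[a_{t+1}\bar e_{t+1}]+O(\bar e_t^2+E_t\bar e_{t+1}^2).$$

Also $|\hat M_{t,i}-M_{t,i}|\le C\sum_{j=0}^i|\bar e_{t+j}|$. Condition the $i$th term of (4) on $\mathcal F_{t+i}$. Its leading part has conditional mean $E_t[M_{t,i}\bar e_{t+i}-M_{t,i+1}\bar e_{t+i+1}]$. These terms telescope, so

$$E_tU_t=\bar e_t-E_t[M_{t,k}\bar e_{t+k}]+O\Big(\sum_{i=0}^kE_t\bar e_{t+i}^2\Big).$$

Multiply by $\operatorname{sgn}(e_t)$, and use $|\bar e_t-e_t|=\mu_t$ and $\bar e_t^2\le2x_t^2+2D\mu_t$.

(b) Choose $\lambda>1$ with $\lambda^2\rho<1$. Put $c_1=(1-\lambda^2\rho)/2$ and $c_0=e^{-2D}c_1$. If $x_t>u$ and neither event in the statement occurs, then

$$\operatorname{sgn}(e_t)V_{t+1}\ge x_t-\rho x_{t+1}-\mu_t-\mu_{t+1}\ge c_1u.$$

Hence $\operatorname{sgn}(e_t)(1-e^{-V_{t+1}})\ge c_0u$. On the two events, this quantity is at least $-e^{2D}$. Now apply (B.1), using $E_t\ell_{t+1}=1$, $\ell_{t+1}\le B$ and $u<D$. $\square$

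The second lemma shows that residuals cannot be systematically large at dates when the error exceeds a given level. If they were, some trader's wealth would exceed the total.

**Lemma B.2.** *In either market, for $u>0$ and $0<\omega\le D$, there are $\mathcal F_t$-measurable $\chi_t$ such that*

$$1\{x_t>u+\omega\}\le\chi_t\le1\{x_t>u\},\qquad\langle\chi\Psi\rangle\le C\big\{\omega\langle\chi\rangle+\tau\omega^{-1-\alpha}+N_{\rm out}\big\}.$$

**Proof.** If $u+\omega\ge D$, take $\chi_t=0$. Otherwise choose $j$ such that $w=w_j\in(\omega/8,\omega/4]$, and $i$ such that $u+w\le iw<u+2w$. Then $i<2^j$. Take $g$ from Assumption 3.2, and write $z_t=z_t(v_t)$ for the position of trader $(g,j,i)$.

This trader's wealth never exceeds one. Summing over the $2n$ residue classes of dates gives

$$\sum_{t<T}\log(1+z_tU_t)\le2n\log\{2\cdot4^j/\pi(g)\}\le CKw^{-\alpha}.$$

Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, and $z_t$ is $\mathcal F_t$-measurable,

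$$\langle z_tE_tU_t\rangle\le\bar B^2\langle z^2\rangle+C\tau w^{-\alpha}.\tag{B.2}$$

Let $\bar z=w/(2\bar BD)$, which bounds $|z_t|$. When $h^o(X_t)\in\mathbb I_t$, we have $|g_t-h^o(X_t)|\le w$. By (5), on such dates:

- $z_t=0$ if $x_t\le u$;
- $|z_t|=\bar z$ if $x_t>u+\omega$;
- a nonzero $z_t$ has the sign of $e_t$.

Set $\chi_t=|z_t|/\bar z$ on these dates and $\chi_t=1\{x_t>u\}$ on all others. Then

$$\langle z_tE_tU_t\rangle\ge\bar z(\langle\chi\Psi\rangle-2\bar BN_{\rm out}),\qquad\langle z^2\rangle\le\bar z^2(\langle\chi\rangle+N_{\rm out}).$$

Substitute into (B.2) and divide by $\bar z$. $\square$

**Lemma B.3.** *In Stage 1, $N(u)\le C_u(\tau+\Delta^r)$ for every $u>0$.*

**Proof.** Here $N_{\rm out}=0$. For $u<D$, apply Lemma B.2 with $\omega=\varepsilon u$. Take $\varepsilon\le\min\{1,\lambda-1\}$ so small that $C\varepsilon\le c_0/2$. Lemma B.1(b) and Markov's inequality for $\mu_t$ give

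$$\frac{c_0u}2N(\lambda u)\le\frac{c_0u}2\langle\chi\rangle\le CN(\lambda^2u)+C_u(\tau+\Delta^r).$$

Since $N$ vanishes on $[D,\infty)$, finitely many iterations prove the claim. $\square$

The last lemma arranges the nets of Kolmogorov and Tikhomirov (1959) on a tree.

**Lemma B.4.** *There are finite families $\mathcal G_j$ and a prior on their disjoint union such that every $h^o\in\mathcal H(s,R)$ satisfies Assumption 3.2 with $g\in\mathcal G_j$, $\alpha=d/s$ and $K=K(s,d,R,D)$.*

**Proof.** Consider a dyadic cube of side $2^{-k}$ with corner $x_0$. A *label* for this cube is a polynomial of degree at most $l$ in $2^k(x-x_0)$, with coefficients in $2^{-ks}\mathbb Z\cap[-R-1,R+1]$. Rounding the Taylor coefficients of $h^o$ gives a label within $C_12^{-ks}$ of $h^o$ on the cube.

Let $k_j$ be the least $k\ge0$ with $C_12^{-ks}\le w_j$. Call a labeling of all cubes of depth at most $k_j$ *admissible* if every label at depth $k\ge1$ is within $C_1(1+2^s)2^{-ks}$ of its parent's label on a regular grid of $(l+1)^d$ points in the child cube. The rounded Taylor labeling is admissible.

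Values on this grid determine a polynomial's coefficients through a fixed linear map. Given its parent's label, a cube therefore has a bounded number of admissible labels. The root also has a bounded number of labels. So the logarithm of the number of admissible labelings is at most $C2^{k_jd}\le Cw_j^{-d/s}$.

Each admissible labeling defines a candidate: evaluate the label of the leaf containing $x$ and project the value onto $\mathbb I$. Let $\mathcal G_j$ be the family of these candidates, indexed by labelings. Spreading prior mass $2^{-j-1}$ uniformly over $\mathcal G_j$ proves the lemma. $\square$
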